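\documentclass[prb,preprint]{revtex4-1}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Unbiased Apportionment Without a Model of State Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Hyman and Tideman showed how to place rounding marks so that every family of states receives its divisor-method quota on average, provided that the distribution of state populations is known. We show that no distribution is needed to control the bias that accumulates over successive censuses. We give a deterministic rule that announces the marks for each census from the earlier censuses alone and avoids the Alabama and New States paradoxes. After any $T$ censuses of at most $n$ states, every family's accumulated seats differ from its accumulated divisor-method quota by $O(n\log^2 T)$, at all divisors simultaneously. No rule for announcing such marks can guarantee less than order $n\log T$. The worst-case bias is linear in $T$ if the marks must be those of a divisor method, if a family is split, or if exact quotas for a fixed House replace divisor-method quotas. If states may be treated according to their order of admission, the same construction gives a method for a single census that avoids both paradoxes and keeps every family within $O(\log^2 n)$ seats of its divisor-method quota.
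\end{abstract}

\maketitle

\section{Introduction}
The seats of the U.S. House of Representatives are divided among the states after each census, by a method that the law fixes before the count is known. Every method must round, and much of the argument over methods has concerned whether the rounding favors small or large states in the long run \cite{BY,Ernst}. The usual answers depend on an assumption about how populations are distributed.

Hyman and Tideman \cite{HT} approached the question through ``families,'' sets of states whose quotas at a divisor $D$ have the same integer part, and they proposed two kinds of method. Their impartial methods round the total quota of each family. These need no assumption about populations, but they suffer the New States paradox. Their unbiased methods use rounding marks that move with $D$, and give each family its quota on average at every $D$. These avoid both the Alabama paradox and the New States paradox, but they need the distribution from which the populations are drawn. Hyman and Tideman suggested estimating it from previous censuses, and cautioned that the result is no better than the model behind the estimate.

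We show that previous censuses can be used with no model at all. There is a deterministic rule for announcing the marks before each census such that, after any $T$ censuses of at most $n$ states, the accumulated bias of every family at every divisor is $O(n\log^2T)$. This holds even if the populations are chosen by an opponent who has read the marks. We also show that the three distinctive features of Hyman and Tideman's framework, moving marks, families, and divisor-method quotas, are each needed if announced marks are to make the bias per census tend to zero. Finally, we apply the rule within a single census by taking the states in their order of admission. At the price of treating equal states differently, this gives a method that avoids both paradoxes and is impartial to within $O(\log^2n)$ seats.

Our upper bounds concern rates of growth. Their constants are far too large to be informative for fifty states and two dozen censuses. Our lower bound is of order $n\log T$, so one factor of $\log T$ is left open.

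In sections \ref{history} and \ref{slide} we review earlier work and define announced marks and cumulative bias. In section \ref{main} we state the main theorem, and in sections \ref{cells} - \ref{growth} we prove it. In sections \ref{alabama} and \ref{necessary} we give the lower bounds. In section \ref{seniority} we turn to a single census and the admission of new states.

\section{A Brief History of Bias.}\label{history}
Balinski and Young \cite{BY} showed that Webster's method is unbiased when populations are uniformly distributed. In the litigation that followed the 1990 census, Ernst \cite{Ernst} showed that other assumptions and criteria favor the Huntington-Hill method. Bias has since been computed for random vote shares and for random House sizes \cite{Puk,Janson}. Hyman and Tideman \cite{HT} treated an arbitrary known distribution of populations. If its cumulative distribution function is $I$, their mark $r(f,D)$ between $f$ and $f+1$ solves
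\begin{equation}\label{HTmark}
I\bigl(D\,r(f,D)\bigr)=\frac1D\int_{fD}^{(f+1)D}I(v)\,dv .
\end{equation}

A second approach puts the randomness in the method. Grimmett \cite{Grimmett} gave a lottery under which each state's expected number of seats is its quota. Lotteries that also have monotonicity properties are studied by G\"olz, Peters, and Procaccia \cite{GPP} and by Cembrano et al.\ \cite{CCSTV}.

A third approach, which is closest to ours, carries rounding errors forward from one apportionment to the next. Cembrano, Correa, Griesbach, and Verdugo \cite{CCGV} showed that a greedy method keeps each of $n$ parties within $(n-1)/2$ seats of its accumulated quota, and that no deterministic method does better. Their method sees the current votes, may treat equal parties differently, and deals with one House size in each round. Our marks are announced before the count, are common to all states, and must work at every divisor at once.

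The demand that they work at every divisor leads to the theory of irregularities of distribution, and our logarithmic lower bound is a direct application of a theorem of Schmidt \cite{Schmidt}. Maga \cite{Maga} recently matched Schmidt's bound for arbitrary measures in the plane. His construction knows the whole measure in advance and may put points where it has no mass, and neither is permitted here. Polylogarithmic bounds for decisions made in sequence are known when the points arrive at random \cite{DFGR,BJSS}. From those papers we take the idea of tracking the error separately at each dyadic scale, and from Spencer \cite{Spencer} the use of a hyperbolic cosine as a cost. To handle arbitrary populations and to obtain rounding marks, we add a redundant representation of the error and a procedure that trims intervals while preserving their order.

\section{The Slide Rule with Announced Marks.}\label{slide}
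A state with population $v>0$ has divisor-method quota $q=v/D$. It belongs to the $f$ family if $f\le q<f+1$. A \emph{system of marks} consists of numbers $r(f,D)$, for $f=0,1,2,\ldots$ and $D>0$, such that
\begin{equation}\label{marks}
f\le r(f,D)\le f+1,\qquad D\,r(f,D)\ \text{is nondecreasing in }D .
\end{equation}
A state in the $f$ family receives $f+1$ seats if $q\ge r(f,D)$, and $f$ seats otherwise. The second condition is Hyman and Tideman's requirement that a mark never overtake a state on their slide rule. Marks that do not depend on $D$ define a divisor method. As in Ref.~\onlinecite{HT}, no state is guaranteed a seat.

Any state, whatever its family, has more than $f$ seats exactly when $v\ge D\,r(f,D)$. Put $t=1/D$. As $t$ increases, the state acquires seat number $f+1$ and then keeps it. This seat \emph{arrives} at some point of the \emph{window}
\[
W_f(v)=\left[\frac fv,\ \frac{f+1}{v}\right].
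\]
To fill a House of $h$ seats, list all seats in order of arrival and take the first $h$. Ties go to the larger state, and then follow a fixed order of the states. Enlarging the House takes no seat away, so there is no Alabama paradox. Adding a state inserts its seats into the list without reordering the others. If the House grows by the number of seats that the new state receives, no other state is affected, so there is no New States paradox.

For an interval $J$ of length $|J|$, let $U_J(t)$ be the fraction of $J$ that lies to the left of $t$. Let $S_f$ and $Q_f$ be the total seats and total quota of the $f$ family. Then
\begin{equation}\label{identity}
S_f-Q_f=\sum_{\text{all states}}\Bigl(\mathbf 1[\text{the state has more than $f$ seats}]-U_{W_f(v)}(t)\Bigr).
\end{equation}
To see this, note that a state in a lower family contributes $0-0$, a state in a higher family contributes $1-1$, and a state in the $f$ family with $s$ seats contributes $(s-f)-(q-f)$.

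A \emph{rule} announces a system of marks $r_k$ for census $k$, as a deterministic function of censuses $1,\ldots,k-1$. The \emph{cumulative bias} $B_f(T,D)$ is the sum of $S_f-Q_f$, at divisor $D$, over the first $T$ censuses. For a set $A$ of families we write $B_A=\sum_{f\in A}B_f$. Every census is assumed to have at most $n$ states, where $n$ is known.

If only one divisor in each census were counted, simple feedback would suffice, much as in adaptive conformal inference \cite{GC}. Let $b$ be the bias of the $f$ family so far, suppose that $|b|\le n/2$, and announce
\begin{equation}\label{feedback}
r=f+\frac12+\frac bn .
\end{equation}
Each state then adds between $-1/2-b/n$ and $1/2-b/n$ to the bias, so $|b|\le n/2$ holds again after the census. Equation (\ref{HTmark}), however, makes a method unbiased at every $D$, so that its fairness does not depend on which district size is adopted. This is the standard we want to meet. We cannot use Eq.~(\ref{feedback}) separately at each $D$, because the resulting marks need not satisfy Eq.~(\ref{marks}).

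\section{Unbiased Apportionment Without a Model.}\label{main}
It costs little to allow families to be combined. For a finite set $A$ of nonnegative integers, put
\[
\rho_A=|A|\,\frac{1+\max A}{1+\min A},
\]
which equals 1 for a single family.

\begin{theorem}\label{upper}
There is an absolute constant $\kappa$ with the following property. For every $n$ and every partition of the families into finite groups, there is a rule such that, for every sequence of censuses with at most $n$ states each,
\[
|B_A(T,D)|\le \kappa\, n\log^2(2T\rho_A)
\]
for every group $A$, every $T\ge1$, and every $D>0$. In particular, one rule achieves $|B_f(T,D)|\le\kappa\, n\log^2(2T)$ for all $f$, $T$, and $D$.
\end{theorem}

The bound does not depend on the sizes of the populations. The marks of different groups are chosen independently. A guaranteed seat can therefore be provided by making the 0 family a group and setting $r(0,D)=0$, which leaves the bound intact for every other group.

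Suppose that the $n$ populations in each census happen to be drawn independently from a continuous distribution $I$, unknown to the rule. Taking expected values in Eq.~(\ref{identity}) and using the bound for single families, we find
\[
\left|\frac1T\sum_{k=1}^T\bigl\langle I(D\,r_k(f,D))\bigr\rangle-\frac1D\int_{fD}^{(f+1)D}I(v)\,dv\right|\le\frac{\kappa\log^2(2T)}{T}.
\]
Thus the announced marks solve Eq.~(\ref{HTmark}) on average, whatever $I$ may be. If instead $I$ is known and the marks of Eq.~(\ref{HTmark}) are used in every census, then by the central limit theorem a family of positive probability accumulates an error of order $\sqrt{nT}$. For fixed $n$ and sufficiently large $T$, the rule of Theorem \ref{upper} accumulates less error than those marks do, even when their model is exactly right.

To prove the theorem, it is enough to treat one group $A$ and a known number $T$ of censuses, and to show that
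\begin{equation}\label{goal}
|B_A(k,D)|=O\bigl(n\log^2(2T\rho_A)\bigr)\qquad\text{for all }k\le T\text{ and all }D,
\end{equation}
with an absolute constant. We can then restart the rule in successive periods of $T_j=\lceil2\rho_A\rceil^{2^j}$ censuses, $j=0,1,\ldots$. Period $j$ contributes $O(n\log^2T_j)$, and these bounds grow geometrically. The period containing census $T$ has $T_j\le\max(\lceil2\rho_A\rceil,T^2)$, so the bounds add up to $O(n\log^2(2T\rho_A))$.

In the next four sections $A$ and $T$ are fixed. We put
\[
f_0=\min A,\qquad N=6T,\qquad M=N(1+\max A).
\]

\section{Cells and Blocks.}\label{cells}
We divide the positive $t$ axis at the grid points
\[
Z=\{b\,2^j:\ b,j\in\mathbb Z,\ M\le b<2M\}.
\]
A \emph{cell} is a closed interval between consecutive grid points, and a \emph{block} is a finite union of consecutive cells. A cell with left end $z$ has length between $z/(2M)$ and $z/M$. Cell lengths are powers of two, they do not decrease from left to right, and neighboring lengths differ by a factor of at most two.

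For $f\in A$, let $J_f(v)$ be the union of the cells contained in the half-open interval $[(f+1/N)/v,\,(f+1)/v)$. A cell that meets $W_f(v)$ has length at most $1/(Nv)$. So $J_f(v)$ is a nonempty block that omits at most a fraction $3/N$ of the window, and
\begin{equation}\label{trim}
|U_{J_f(v)}-U_{W_f(v)}|\le 3/N ,
\end{equation}
the difference being zero outside the interior of the window. Every cell of $J_f(v)$ has length at least
\begin{equation}\label{shortest}
\frac{f+1/N}{2Mv}\ge\frac{f+1}{2MNv}.
\end{equation}

Write $J\preceq J'$ if each end of $J$ is at or to the left of the corresponding end of $J'$. Then $J_f(v')\preceq J_f(v)$ when $v'\ge v$. A cell $[z,z']$ lies in $J_f(v)$ exactly when $(f+1/N)/z\le v<(f+1)/z'$, so $J_f(v)$ is a right-continuous step function of $v$.

Before each census we will choose a cell $C(J)\subseteq J$ in every block $J$. We call the choice \emph{orderly} if $J\preceq J'$ implies $C(J)\preceq C(J')$.

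\begin{lemma}\label{tomarks}
For every orderly choice there are marks $r(f,D)$, $f\in A$, satisfying Eq.~(\ref{marks}), such that at every grid point $t=z$ a state of population $v$ has more than $f$ seats exactly when $C(J_f(v))\subseteq(0,z]$.
\end{lemma}

\begin{proof}
Consider the set of $v$ with $C(J_f(v))\subseteq(0,z]$. It contains $(f+1)/z$, and all its members exceed $(f+1/N)/z$. By orderliness and right-continuity it is a half-line $[x_f(z),\infty)$. Hence $f/z\le x_f(z)\le(f+1)/z$, and clearly $x_f(z)$ is nonincreasing in $z$. Define $D\,r(f,D)=x_f(1/D)$ when $1/D\in Z$, and interpolate $D\,r(f,D)$ linearly in $D$ between these points. The interpolation preserves both conditions in Eq.~(\ref{marks}).
\end{proof}

These are the marks that the rule announces. If $C_j$ is the choice made for census $j$, let
\begin{equation}\label{Ek}
E_k=\frac1n\sum_{j=1}^k\ \sum_{v\text{ in census }j}\ \sum_{f\in A}\bigl(U_{C_j(J_f(v))}-U_{J_f(v)}\bigr),
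\end{equation}
regarded as a function on $Z$. The windows of one state have disjoint interiors. By Eqs.~(\ref{identity}) and (\ref{trim}), $B_A$ therefore differs from $nE_k$ at a grid point by at most $3nT/N$. Between grid points, the seat terms and the quota terms of Eq.~(\ref{identity}) are both nondecreasing in $t$. Summed over $A$ and over the censuses, the quota terms rise by at most $nT/N$ across a cell. Thus for every $D$,
\begin{equation}\label{BE}
|B_A(k,D)|\le n\max_{z\in Z}|E_k(z)|+n .
\end{equation}
It remains to make orderly choices that keep $E_k$ small.

\section{The Ledger.}\label{ledger}
A \emph{hat} is a function
\[
\varphi_{\ell,i}(t)=\max\bigl(0,\,1-|t/\ell-i|\bigr),\qquad \ell\in\{2^j:j\in\mathbb Z\},\quad i\in\mathbb Z .
\]
It has center $i\ell$ and half-width $\ell$. We call it \emph{admissible} if $f_0+2\le i\le 2MN$. Put
\[
\Lambda=1+\log_2\frac{3MN}{f_0+1}\le 1+\log_2(108\,T^2\rho_A).
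\]

We need two facts about admissible hats. First, at most $2\Lambda$ of them are nonzero at any point $t$. Such a hat has $f_0+1<t/\ell<3MN$, which allows at most $\Lambda$ values of $\ell$ and two hats for each. Second, a hat is admissible if it is supported in $J_f(v)$, with $f\in A$, and its half-width is at least the length of some cell of $J_f(v)$. Indeed $(i-1)\ell>f/v\ge2f\ell$ gives $i\ge 2f+2$, while $i\ell\le(f+1)/v$ and Eq.~(\ref{shortest}) give $i\le2MN$.

A \emph{ledger} for a function $E$ on $Z$ assigns a number $c_\varphi$ to each admissible hat so that $\sum_\varphi c_\varphi\varphi=E$ on $Z$. The hats are linearly dependent, and we will make use of the resulting freedom. The \emph{cost} of a ledger is
\[
\Psi(c)=\sum_\varphi\frac{\cosh(\lambda c_\varphi)-1}{\lambda},\qquad\lambda=10^{-7}.
\]
Each entry satisfies $|c_\varphi|\le\lambda^{-1}\log(2+2\Psi(c))$, so
\begin{equation}\label{sup}
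\max_{z\in Z}|E(z)|\le2\Lambda\lambda^{-1}\log\bigl(2+2\Psi(c)\bigr).
\end{equation}

If $E$ has a ledger of finite cost, it has a cheapest one. The entries of a minimizing sequence are bounded, so a subsequence converges entry by entry. The limit is a ledger because each constraint involves finitely many entries, and its cost is minimal by Fatou's lemma.

The function $E_0=0$ has a ledger of cost zero. Suppose that $E_{k-1}$ has a ledger of finite cost. Before census $k$, let $c$ be its cheapest ledger, and let $g_\varphi=\sinh(\lambda c_\varphi)$ be the marginal cost of the entry for $\varphi$.

\begin{lemma}\label{price}
There is a function $G$ on $(0,\infty)$, constant inside each cell, such that $g_\varphi=\int G\varphi'\,dt$ for every admissible hat $\varphi$.
\end{lemma}

\begin{proof}
If a finite sum $\sum y_\varphi\varphi$ vanishes on $Z$, then $c+\epsilon y$ is a ledger for every real $\epsilon$, and minimality gives $\sum y_\varphi g_\varphi=0$. So $\varphi\mapsto g_\varphi$ defines a linear functional on the span of the admissible hats restricted to $Z$. Extend it, in any fixed way, to all finitely supported functions on $Z$. It then has the form $F\mapsto\sum_z w_zF(z)$. Let $G$ be a step function that drops by $w_z$ at each $z$. Summation by parts gives $\int G\varphi'\,dt=\sum_zw_z\varphi(z)=g_\varphi$.
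\end{proof}

One can think of $G(t)$ as the price of letting a seat arrive at $t$. The same prices apply to every population, which is why we use the cheapest ledger. For a block $J$, let $G_J$ be the average of $G$ over $J$, and measure the unevenness of the prices by
\[
\Omega(J)=\min_{a\in\mathbb R}\ \max_{[x,x']\subseteq J}\left|\int_x^{x'}(G-a)\,dt\right| .
\]
This quantity is zero for a cell and does not increase when $J$ shrinks. Since $\varphi'$ equals $1/\ell$ on one half of the support and $-1/\ell$ on the other,
\begin{equation}\label{gbound}
|g_\varphi|\le 2\Omega(J)/\ell
\end{equation}
for every admissible hat of half-width $\ell$ supported in $J$.

\section{Choosing the Marks.}\label{choose}
Choosing the cell with the lowest price would minimize the change in cost to first order. But a seat is not a small quantity, and we must also pay for the second-order change. We therefore reach the chosen cell by trimming the block, with a toll for passing through uneven prices.

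Define $V(J)=G_J$ when $J$ is a cell. For a longer block define
\begin{equation}\label{DP}
V(J)=\min_{J'}\left[V(J')+\frac{\Omega(J)}2\left(\frac1{|J'|}-\frac1{|J|}\right)\right],
\end{equation}
where $J'$ is $J$ with either its first or its last cell removed. Call the minimizing $J'$ the \emph{successor} of $J$, removing the first cell in case of a tie. Following successors gives a path $J=K_0\supset K_1\supset\cdots\supset K_p$ that ends in a cell. We choose $C(J)=K_p$.

\begin{lemma}\label{choice}
This choice is orderly, and
\begin{equation}\label{gain}
G_J-G_{C(J)}\ \ge\ \frac{\Omega(J)}{2|J|}+\sum_{j=0}^{p-1}\frac{\Omega(K_j)}2\left(\frac1{|K_{j+1}|}-\frac1{|K_j|}\right).
\end{equation}
\end{lemma}

\begin{proof}
Let $J\preceq J'$. We show that $C(J)\preceq C(J')$ by induction on the total number of cells in the two blocks. The case $J=J'$ is trivial. Suppose that $J$ begins strictly before $J'$. If $J$ is a cell, it precedes every cell of $J'$. Otherwise its successor is still $\preceq J'$, and the induction hypothesis applies. In the remaining case the blocks begin together and $J'$ ends later. Then $J'$ has at least two cells, $J$ is $\preceq$ its successor, and again the hypothesis applies.

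Since $V(J)$ is $G_{C(J)}$ plus the tolls along the path, Eq.~(\ref{gain}) says that
\begin{equation}\label{Vbound}
V(J)\le G_J-\frac{\Omega(J)}{2|J|}.
\end{equation}
This holds for a cell, and we use induction for a longer block. Let $\Gamma(x)$ be the integral of $G-G_J$ from the left end of $J$ to $x$. It is linear on each cell and vanishes at both ends of $J$, so $|\Gamma|$ attains its maximum at an interior grid point. That maximum is at least $\Omega(J)/2$. Cut $J$ at this point. One of the two pieces, $K$, has
\[
G_K=G_J-\frac{\max|\Gamma|}{|K|}\le G_J-\frac{\Omega(J)}{2|K|}.
\]
Trim $J$ down to $K$ one cell at a time. Every intermediate block has $\Omega\le\Omega(J)$, so the bounds on the tolls telescope. With $V(K)\le G_K$, Eq.~(\ref{DP}) gives
\[
V(J)\le G_K+\frac{\Omega(J)}2\left(\frac1{|K|}-\frac1{|J|}\right)\le G_J-\frac{\Omega(J)}{2|J|}. \qedhere
\]
\end{proof}

By Lemma \ref{tomarks}, this choice defines the marks for census $k$. They depend only on the earlier censuses.

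\section{The Growth of the Ledger.}\label{growth}
We now show that the fall in price guaranteed by Eq.~(\ref{gain}) pays for all but $\Lambda$ of the second-order change in cost, whatever population appears.

\begin{lemma}\label{step}
Let $J=J_f(v)$, with $f\in A$ and $v>0$. There is a finite expansion $U_{C(J)}-U_J=\sum y_\varphi\varphi$ in admissible hats supported in $J$ such that $\Psi(c+y)\le\Psi(c)+\Lambda$.
\end{lemma}

\begin{proof}
We first select checkpoints on the path from $J$ to $C=C(J)$. Let $J_0=J$. Let $J_{m+1}$ be the first block on the path whose length is at most $|J_m|/2$, or $C$ if there is none. Stop on reaching $J_u=C$. Removing an end cell leaves at least a third of a block, so $|J_{m+1}|\ge|J_m|/6$. For $1\le m<u$ we have $|J_m|\le|J_{m-1}|/2$. Together with Eq.~(\ref{shortest}) and $|J|\le1/v$, this gives $u\le\Lambda$.

For $1\le m<u$, all blocks on the path from $J_{m-1}$ to $J_m$ contain $J_m$. The tolls on that stretch therefore total at least $\Omega(J_m)/(4|J_m|)$, and Eq.~(\ref{gain}) gives
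\begin{equation}\label{check}
\sum_{m=0}^{u-1}\frac{\Omega(J_m)}{|J_m|}\le4\,(G_J-G_C).
\end{equation}

Next we fix $m<u$ and expand $F=U_{J_{m+1}}-U_{J_m}$ in hats. This function is continuous, vanishes outside $J_m$, and has slope at most $\sigma=6/|J_m|$ in absolute value. It is linear between its ``corners,'' the at most four ends of $J_m$ and $J_{m+1}$. Define
\[
P_\ell=\sum_iF(i\ell)\,\varphi_{\ell,i},
\]
where the sum includes only the hats supported in $J_m$. If $\ell>|J_m|/2$, then $P_\ell=0$. If $\ell_0$ is the length of the first cell of $J_m$, then every corner is a multiple of $\ell_0$, so $P_{\ell_0}=F$. Hence
\[
F=\sum_{\ell_0\le\ell\le|J_m|/2}(P_\ell-P_{2\ell}),
\]
with $\ell$ running over powers of two.

Linear interpolation at all multiples of $\ell$ differs from $F$ by at most $\sigma\ell$, and $|F|\le\sigma\ell$ at the center of each omitted hat. So $|P_\ell-F|\le2\sigma\ell$. Moreover $P_\ell=F$ at every point whose distance from the corners is at least $2\ell$. The identity
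\[
\varphi_{2\ell,i}=\tfrac12\varphi_{\ell,2i-1}+\varphi_{\ell,2i}+\tfrac12\varphi_{\ell,2i+1}
\]
shows that $P_\ell-P_{2\ell}$ is a combination of hats of half-width $\ell$ supported in $J_m$. These hats are admissible, and their coefficients are the values of $P_\ell-P_{2\ell}$ at their centers. Each coefficient is thus at most $6\sigma\ell=36\ell/|J_m|$ in absolute value. It vanishes unless the center is less than $4\ell$ from a corner, so at most 32 coefficients are nonzero for each $\ell$.

Let $y$ be the sum of these expansions over $m<u$. Assign each hat that occurs to the last $m$ in whose expansion it has a nonzero coefficient. Because the lengths $|J_m|$ at least halve at each step, a hat of half-width $\ell$ assigned to $m$ has
\[
|y_\varphi|\le72\ell/|J_m|\le36 .
\]
By Eqs.~(\ref{gbound}) and (\ref{check}),
\begin{eqnarray}
\sum_\varphi y_\varphi^2\,(|g_\varphi|+1)
&\le&32\cdot72^2\sum_{m<u}\ \sum_{\ell\le|J_m|/2}\frac{\ell^2}{|J_m|^2}\left(\frac{2\Omega(J_m)}{\ell}+1\right)\nonumber\\
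&\le&32\cdot72^2\sum_{m<u}\left(\frac{2\Omega(J_m)}{|J_m|}+1\right)\nonumber\\
&\le&10^7\,(G_J-G_C+\Lambda).\label{second}
\end{eqnarray}
By Lemma \ref{price},
\begin{equation}\label{first}
\sum_\varphi y_\varphi g_\varphi=\int G\,(U_C-U_J)'\,dt=G_C-G_J .
\end{equation}
For $|\delta|\le1$ we have $\cosh(a+\delta)\le\cosh a+\delta\sinh a+\delta^2\cosh a$, and $\cosh a\le|\sinh a|+1$. Applying this to each entry and using Eqs.~(\ref{second}) and (\ref{first}), we obtain
\[
\Psi(c+y)-\Psi(c)\le\sum_\varphi y_\varphi g_\varphi+\lambda\sum_\varphi y_\varphi^2\,(|g_\varphi|+1)\le\Lambda. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Take the $j$th state of census $k$, with population $v$. Its blocks $J_f(v)$, $f\in A$, are disjoint, so their expansions in Lemma \ref{step} use different hats. The sum $y^{(j)}$ of these expansions therefore satisfies $\Psi(c+y^{(j)})\le\Psi(c)+|A|\Lambda$. If there are fewer than $n$ states, let the remaining $y^{(j)}$ be zero. By Eq.~(\ref{Ek}),
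\[
\frac1n\sum_{j=1}^n\bigl(c+y^{(j)}\bigr)
\]
is a ledger for $E_k$. Since $\Psi$ is convex, its cost is at most $\Psi(c)+|A|\Lambda$.

By induction, $E_k$ has a ledger of cost at most $k|A|\Lambda$ for every $k\le T$. Equations (\ref{BE}) and (\ref{sup}) now give
\[
|B_A(k,D)|\le n+2n\Lambda\lambda^{-1}\log\bigl(2+2T|A|\Lambda\bigr).
\]
As $|A|\le\rho_A$ and $\Lambda=O(\log(2T\rho_A))$, this is Eq.~(\ref{goal}).
\end{proof}

\section{The Alabama Paradox and Cumulative Bias.}\label{alabama}
If marks were allowed to overtake states, Eq.~(\ref{feedback}) would keep $|B_f(T,D)|\le n/2$ forever at every $D$. Once overtaking is forbidden, the bias cannot stay bounded, even when the populations never change.

\begin{theorem}\label{lower}
There is an absolute constant $\kappa'>0$ with the following property. Suppose that every census consists of $n$ states of population 1. For every rule, every $f$, and every $T$, there are $k\le T$ and $D>0$ such that $|B_f(k,D)|\ge\kappa' n\log T$.
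\end{theorem}

\begin{proof}
Schmidt \cite{Schmidt} proved that for any points $x_1,\ldots,x_T$ in $[0,1]$,
\[
\max_{k\le T}\ \sup_{0<x<1}\bigl|\#\{j\le k:x_j\le x\}-kx\bigr|
\]
is at least a positive absolute constant times $\log T$. The supremum is unchanged if $x$ is required to differ from all the $x_j$. In census $j$, seat number $f+1$ arrives for every state at the same point $t=f+x_j$, with $0\le x_j\le1$. For $x$ in $(0,1)$ different from the $x_j$, Eq.~(\ref{identity}) gives
\[
B_f\bigl(k,1/(f+x)\bigr)=n\bigl(\#\{j\le k:x_j\le x\}-kx\bigr). \qedhere
\]
\end{proof}

\section{Moving Marks, Families, and Quotas.}\label{necessary}
Hyman and Tideman departed from the classical theory in three ways. Their marks move with $D$, they judge families and not individual states, and they use the quota $v/D$ in place of the \emph{exact quota} $hv/v_{\rm tot}$, where $h$ is the House size and $v_{\rm tot}$ is the total population. Theorem \ref{upper} needs all three.

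\begin{theorem}\label{three}
For every rule and every $T$, the following hold.

(a) If the rule announces only divisor methods, then for each $f\ge1$ the supremum of $|B_f(T,D)|$, over all sequences of censuses and all $D$, is at least $nT/2$.

(b) Suppose that quotas are sorted into classes, and that two quotas $q_1,q_2$ with $f<q_1<q_2<f+1$ are in different classes. For some sequence of censuses, the seats accumulated at $D=1$ by one of these classes differ from its accumulated quota by at least $\frac12nT\min(q_1-f,\,f+1-q_2)$.

(c) Let $m$ be a positive integer, let $n\ge5m+1$, and let the House have $11m$ seats. If families and their biases are defined by exact quotas, then for some sequence of censuses some family has cumulative bias at least $mT/4$ in absolute value.
\end{theorem}

\begin{proof}
(a) Let census $k$ have $n$ states whose population equals the announced mark $r_k(f)$. At $t=1$ each has more than $f$ seats. At $t=1-\epsilon$ each has at most $f$, while its quota term in Eq.~(\ref{identity}) is smaller by at most $(f+1)\epsilon$. The cumulative biases at these two divisors differ by at least $nT(1-(f+1)\epsilon)$, so one of them is at least half of this in absolute value. Now let $\epsilon$ tend to zero.

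(b) If $r_k(f,1)\le q_2$, let census $k$ have $n$ states of population $q_2$, all of which are rounded up. Otherwise let it have $n$ states of population $q_1$, all of which are rounded down. In either case the bias of the class of $q_2$, minus that of the class of $q_1$, increases by at least $n\min(q_1-f,\,f+1-q_2)$.

(c) Consider one large state of population $4m$ and some small states of population 1. Let $s=\lceil11m/2\rceil$. Under the announced marks, seat number $s$ of the large state comes either before all the second seats of the small states or after all of them.

In the first case, let the census have $5m$ small states. The large state receives at least $s$ seats, since otherwise the House would have at most $s-1+5m<11m$ seats. Its exact quota is $44m/9<5m$, so it has a surplus of more than $m/2$.

In the second case, let the census have $3m$ small states. The large state receives at most $s-1$ seats, since otherwise the House would have at least $s+6m>11m$ seats. Its exact quota is $44m/7>6m$, so it has a deficit of more than $m/2$.

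The small states are always in the 1 family. The large state is alone in its family, and its family is different in the two cases. One of the cases occurs at least $T/2$ times.
\end{proof}

Using Webster's method in every census already guarantees $|B_f(T,D)|\le nT/2$. Part (a) says that in the worst case nothing is gained by changing from one divisor method to another, whereas moving marks replace $T$ by $\log^2T$. The argument for part (b) is the one Oakes \cite{Oakes} used against deterministic calibrated forecasting. The example in part (c) is of the kind Balinski and Young \cite{BY} used to show that methods of this type violate exact quota.

\section{The New States Paradox and Seniority.}\label{seniority}
We now consider a single census of $n$ states. Hyman and Tideman observed that impartiality conflicts with immunity to the New States paradox. When the marks are common to all states the conflict is severe. If all $n$ states have quota $f+1/2$, they are all rounded the same way, and $|S_f-Q_f|=n/2$. Likewise, the proof of Theorem \ref{three}(c) shows that common marks can miss a state's exact quota by a number of seats proportional to $n$, in a House whose size is proportional to $n$.

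The New States paradox, however, concerns only the effect of a newer state on older ones. A \emph{seniority method} gives each state its own system of marks, depending only on the populations of the states admitted before it. Seats are listed in order of arrival, as in section \ref{slide}. Admitting a state changes no older state's marks, so a seniority method avoids both the Alabama paradox and the New States paradox.

\begin{theorem}\label{senior}
(a) There is a seniority method such that, for any number $n$ of states and any populations, $|S_f-Q_f|\le\kappa\log^2(2n)$ for every $f$ and every $D$.

(b) For every positive integer $H$ there is a seniority method such that, for any number $n$ of states, any populations, and any House size $h\le H$, a state of population $v$ receives a number of seats $s$ with
\[
\left|s-\frac{hv}{v_{\rm tot}}\right|\le1+\kappa\,\frac{v}{v_{\rm tot}}\,\log^2\bigl(2n(H+1)^2\bigr).
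\]
\end{theorem}

\begin{proof}
Regard the states, in their order of admission, as a sequence of censuses with one state each. The rule of Theorem \ref{upper} does not need to know the number of censuses, so it defines a seniority method. Taking each family as its own group gives (a).

For (b), take $A=\{0,\ldots,H\}$ as one group, so that $\rho_A=(H+1)^2$. Let $t$ be the point at which the last of the $h$ seats arrives. Every seat arriving before $t$ is awarded, and none arriving after $t$ is. Since each seat arrives in its window, $|s-vt|\le1$ for every state. As $s\le H$, we have $vt\le H+1$, and so $\sum_{f\in A}U_{W_f(v)}(t)=vt$.

Count only seats numbered $1,\ldots,H+1$, which include all those awarded. Then $h$ lies between the number that have arrived just before $t$ and the number that have arrived just after $t$. The quota terms in Eq.~(\ref{identity}) are continuous, so Theorem \ref{upper}, applied on both sides of $t$, gives
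\[
|h-v_{\rm tot}t|\le\kappa\log^2\bigl(2n(H+1)^2\bigr).
\]
The result follows from
\[
s-\frac{hv}{v_{\rm tot}}=(s-vt)+\frac{v}{v_{\rm tot}}\,(v_{\rm tot}t-h). \qedhere
\]
\end{proof}

By Theorem \ref{lower}, applied with one state in each census, the bound in (a) cannot be reduced below order $\log n$. The improvement over common marks has a price. Within a family, a smaller state may receive one more seat than a larger one, and the departure of an old state may affect the states admitted after it.

\section{Conclusion.}
Rounding marks announced from previous censuses can make the average bias of every family tend to zero, at every divisor and for every sequence of populations, without the Alabama or New States paradox. Neither a model nor a lottery is needed. For censuses of at most $n$ states, the best possible bound on the cumulative bias through $T$ censuses lies between order $n\log T$ and order $n\log^2T$. We have not determined where in this range it falls. The guarantee concerns accumulated divisor-method quotas, so a single census may still be far from impartial, and we make no claim about the population paradox.

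For announced marks, the worst-case bias becomes linear in $T$ if the marks cannot move, if families are split, or if exact quotas are used. This gives a reason for each of Hyman and Tideman's three choices that does not rest on any distribution of populations. In a single census, attention to the order of admission reduces their conflict between impartiality and the New States paradox from order $n$ seats to at most order $\log^2n$.

\end{document}
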